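# Change-in-mean estimators with an asymptotically unique stationary point and oracle locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth non-convex criterion for changes in the mean. It is the restricted likelihood of a model with one random effect for each possible jump, evaluated at an inflated noise variance $\lambda$. Consider a fixed step function observed at $n$ equally spaced points with independent Gaussian errors, and let $\log n\ll\lambda\ll n$. We prove that, with probability tending to one, the criterion has exactly one stationary point, and that its jumps are exactly the maximum likelihood change points. No search space or initial estimator is involved. The result follows from a deterministic theorem for vector data and any number of changes, under explicit conditions on the noise, the jump sizes, the spacing and near-ties. We also show that the usual separable penalties cannot behave in this way. If such a penalty has an accurate local minimizer for a staircase signal, then it has far more than $\sqrt n$ local minimizers for a single step.

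*Keywords:* change point; non-convex penalty; restricted likelihood; sparse Bayesian learning; stationary point

## 1. Introduction

A sequence of $n$ observations has $2^{n-1}$ segmentations. The best penalized least squares segmentation can be found by dynamic programming [6], and its statistical behavior is well understood [18,19,23]. A second line of work replaces the combinatorial search by continuous optimization with a separable penalty $\sum_tP(|\theta_{t+1}-\theta_t|)$.

The LASSO choice of $P$ gives a unique solution, but in general it produces false change points [15]. Mild non-convexity preserves uniqueness and helps when the jumps are large [11]. Stronger non-convexity, as in reweighting methods [3], gives up the guarantee of uniqueness. The general theory of unique stationary points [10] does not restore it. That theory requires restricted strong convexity, whereas adjacent step functions are almost collinear.

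Ng, Lee and Lee [12] therefore asked for the *true identification property*: every local solution should estimate the number, locations and sizes of the changes consistently. They established it for modified bridge and unbounded penalties, with two restrictions. Only local solutions in a search space with long segments and large enough jumps are covered. Moreover, the location error is bounded only by $O_p(n^\beta)$ observations, with $\beta>1/2$. Their simulations start from a dynamic programming solution. This leaves open whether a continuous criterion can have both the uniqueness of the LASSO and the accuracy of exhaustive search.

We show that it can, for changes in the mean. The unbounded penalty of [8,12] comes from a random-effect model. We integrate the random effects out, which gives a non-separable penalty. The results are as follows.

- Under conditions on the noise, jump sizes and spacing, *every* stationary point has one tight group of jumps at each true change and no other jumps. If the least squares criterion also has no near-ties, there is only one stationary point. Its jumps are then those chosen by an oracle who knows the true levels (Theorem 3.1).
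- Near-ties are rare. We give a finite-sample bound for Gaussian errors (Theorem 3.2), and a limit theorem for fixed signals with more general independent errors (Theorem 3.3).
- For the usual separable penalties, including the two proposed in [12], an accurate local minimizer for one signal forces local minimizers with location error $\gg\sqrt n$ for another (Theorem 3.4). So the exponent $1/2$ in [12] cannot be lowered by another penalty of that kind.
- A reweighting algorithm with a fixed starting value does not need the spacing condition (Theorem 4.1).

The criterion itself is not new. It is that of sparse Bayesian learning [17]. It has been applied to copy number data, followed by a pruning step [14], and in state space models [9]. Its penalized form and the algorithm are due to Wipf and Nagarajan [20]. The observation that non-separability can remove local minima is developed in [21]. A recent analysis of its stationary points [22] treats Gaussian random designs. The statistical rates are also known for combinatorial estimators [18,23]. What is new, to our knowledge, is that stationarity of this smooth function alone yields these rates and determines the oracle segmentation.

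Section 2 gives the model and the criterion. Section 3 states the main results, Section 4 treats the algorithm, and Section 5 discusses limitations. Appendix A studies the inverse of a tridiagonal matrix, and Appendix B contains the proofs.

## 2. Change-point problems

### 2.1. Model specification

Let $X_i=\theta_i^0+Z_i\in\mathbb R^p$ for $i=1,\dots,n$, where $n\ge2$. The change points are $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=n$, and $\theta^0_i=\mu_j$ for $\tau_{j-1}<i\le\tau_j$. This segment has length $n_j$ and sample mean $\bar X_j$. For $1\le j\le k$, put
$$\delta_j=\|\mu_{j+1}-\mu_j\|>0,\qquad d_j=(\mu_{j+1}-\mu_j)/\delta_j,\qquad \Delta_j=\min(n_j,n_{j+1}),$$
and set $\delta_0=\delta_{k+1}=\infty$. The size of the errors is measured by
$$M=\max_{0\le s<t\le n}(t-s)^{-1/2}\Big\|\sum_{s<i\le t}Z_i\Big\|.$$
The vector $X_i$ may be a statistic of a raw observation. Squares and logarithms, for example, cover the variance and gamma-shape changes considered in [12].

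Our benchmark is an oracle who knows everything except $\tau_j$. Define
$$S_j(t)=\sum_{i\le t}\Big(\frac{\mu_j+\mu_{j+1}}2-X_i\Big),\qquad \tau_{j-1}\le t\le\tau_{j+1}.$$
Placing the $j$th change at $t$ gives a residual sum of squares equal to a constant minus $2\delta_j\langle d_j,S_j(t)\rangle$. The *oracle location* $\tilde\tau_j$ is the smallest maximizer of $\langle d_j,S_j\rangle$. Its *margin* is
$$\rho_j=\min_{t\ne\tilde\tau_j}\frac{\langle d_j,S_j(\tilde\tau_j)-S_j(t)\rangle}{\delta_j|t-\tilde\tau_j|+\|S_j(\tilde\tau_j)-S_j(t)\|}.$$
A small margin means that the oracle faces a near-tie.

### 2.2. Penalized likelihood estimation

Let $z_t=X_{t+1}-X_t$. For $u\in[0,\infty)^{n-1}$, let $K(u)$ be the tridiagonal matrix with diagonal entries $2+u_t$ and off-diagonal entries $-1$. Write $G=K(u)^{-1}$. For $\lambda>0$, the criterion is
$$F(u)=\sum_{s,t}G_{st}\langle z_s,z_t\rangle+\lambda\log\det K(u).\tag{2.1}$$
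Suppose that $p=1$, the errors are $N(0,\lambda)$ and the increments of the mean are independent $N(0,\lambda u_t)$ variables. Then $F/(2\lambda)$ is the negative log-likelihood of $z$, up to a constant. We do not assume this model, and we take $\lambda$ much larger than the true noise variance.

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, the first term of (2.1) equals
$$\min_\theta\Big\{\sum_i\|X_i-\theta_i\|^2+\sum_t\|\theta_{t+1}-\theta_t\|^2/u_t\Big\}.\tag{2.2}$$
So minimizing $F$ is penalized least squares with the penalty
$$\mathcal P_\lambda(\theta)=\min_{u\ge0}\Big\{\sum_t\|\theta_{t+1}-\theta_t\|^2/u_t+\lambda\log\det K(u)\Big\}.$$

Put $R_t=\sum_sG_{ts}z_s$, $g_t=G_{tt}$ and $h_t=\sqrt{\lambda g_t}$. All three are set to zero at $t=0$ and $t=n$. The minimizer $\hat\theta$ of (2.2) satisfies
$$\hat\theta_i=X_i+R_i-R_{i-1},\qquad \hat\theta_{t+1}-\hat\theta_t=u_tR_t.\tag{2.3}$$
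Differentiation gives $\partial F/\partial u_t=h_t^2-\|R_t\|^2$.

**Definition 2.1.** A point $u\ge0$ is *stationary* if $\|R_t\|\le h_t$ for all $t$, with equality whenever $u_t>0$.

Stationary points include all local minima and saddle points. At least one exists, because $F(u)\to\infty$ as $\|u\|\to\infty$. At a stationary point, the jumps of $\hat\theta$ form the set $J=\{t:u_t>0\}$. For $p=1$, the ratios $R_t/h_t$ are the standardized auxiliary residuals of [4].

### 2.3. Conditions

The following conditions involve a number $\varepsilon>0$. They concern the data and $\lambda$, and place no restriction on the solution.

**(C1)** $M^2\le\varepsilon\lambda$.

**(C2)** $\lambda\le\varepsilon\delta_j^2\Delta_j$ for $1\le j\le k$.

**(C3)** The change points can be listed in an order for which $\delta_j^2\Delta_j^2>512\lambda A_j$ for all $j$. Here $A_j$ is the distance from $\tau_j$ to the nearest of $0$, $n$ and the change points listed before $\tau_j$.

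Suppose that $n_j\le Ln_{j+1}$ for all $j$, where $1\le L<1/(512\varepsilon)$. Then (C2) implies (C3), by listing from left to right. For arbitrary spacing, (C3) holds if $\delta_j\Delta_j>16\sqrt{\lambda n}$ for all $j$.

A condition of this type is needed to control *all* stationary points. Take a noiseless bump of height $\delta$ and length $\Delta$ in the middle half of the sample. At $u=0$ we have $g_t=t(n-t)/n$, and $-R_t$ is the centered cumulative sum of the data. Hence $u=0$ is stationary whenever $\delta\Delta\le0.4\sqrt{\lambda n}$.

## 3. Main results

### 3.1. Identification and uniqueness

**Theorem 3.1.** *There are absolute constants $\varepsilon_0>0$ and $C_0$ with the following property. If (C1)–(C3) hold with $\varepsilon\le\varepsilon_0$, then every stationary point of $F$ satisfies (i)–(iii).*

(i) *The set $J$ is a union of $k$ disjoint non-empty sets $J_1,\dots,J_k$, and*
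$$|t-\tau_j|\le16M^2/\delta_j^2\qquad\text{for all }t\in J_j.$$
*Two jumps $s<t$ belong to the same set if and only if $t-s\le g_s$.*

(ii) *The fitted level $\hat\mu_j$ between $J_{j-1}$ and $J_j$, where $J_0=\{0\}$ and $J_{k+1}=\{n\}$, satisfies*
$$\|\hat\mu_j-\bar X_j\|\le\frac{C_0\lambda}{n_j}\Big(\frac1{\delta_{j-1}}+\frac1{\delta_j}\Big).$$

(iii) *If $\rho_j>C_0\varepsilon$, then $J_j=\{\tilde\tau_j\}$.*

*If in addition $\rho_j>C_0\varepsilon$ for all $j$, then $F$ has exactly one stationary point.*

The theorem is deterministic, so it allows dependent errors and a data-dependent $\lambda$. The constants do not depend on $p$ or $k$. By (i), the number $k$ can be read off any stationary point even when near-ties occur.

### 3.2. Probability of exact identification

**Theorem 3.2.** *Let $p=1$ and let the errors be independent $N(0,\sigma^2)$. Suppose that non-random $\lambda$ and $\varepsilon\le\varepsilon_0$ satisfy $6\sigma^2\log n\le\varepsilon\lambda$, (C2) and (C3).*

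(i) *With probability at least $1-1/n$, every stationary point satisfies conclusions (i) and (ii) of Theorem 3.1.*

(ii) *With probability at least $1-1/n-Ck\varepsilon$, the function $F$ has exactly one stationary point, and its jumps are $\tilde\tau_1,\dots,\tilde\tau_k$. Here $C$ is an absolute constant.*

When neighboring segments have comparable lengths, part (i) needs only $\delta_j^2\Delta_j\gtrsim\sigma^2\log n$, for any $k$, with $\lambda$ a large multiple of $\sigma^2\log n$. Up to a constant, this is the minimax detection threshold when $\Delta_j\le n^{1-c}$ for a fixed $c>0$ [18,19].

Part (ii) is informative when $k\varepsilon$ is small. Take, for example, equal segments, unit jumps, fixed $\sigma$ and $\lambda=\{(n/k)\log n\}^{1/2}$. Then the probability tends to one whenever $k=o\{(n/\log n)^{1/3}\}$.

**Theorem 3.3.** *Let $p$, $k$ and the levels $\mu_j$ be fixed, and let each $n_j/n$ have a positive limit. Let the errors be independent, with a fixed mean-zero law on each segment. Assume that $\langle d_j,Z_i\rangle$ has no atoms on the two segments adjacent to $\tau_j$. Let $\lambda=o(n)$, and assume one of the following:*

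- *the errors are sub-Gaussian and $\lambda/\log n\to\infty$;*
- *the errors have a finite moment of order $r>2$ and $\lambda/n^{2/r}\to\infty$.*

*Then, with probability tending to one, $F$ has exactly one stationary point, and its jumps are $\tilde\tau_1,\dots,\tilde\tau_k$. Moreover,*
$$\tilde\tau_j-\tau_j=O_p(1),\qquad \hat\mu_j-\bar X_j=O_p(\lambda/n).$$
*If $p=1$ and the errors are $N(0,\sigma^2)$, then with probability tending to one these jumps coincide with the maximum likelihood change points computed with $k$ known and the levels unknown.*

In the Gaussian case the locations therefore have Hinkley's limit law [5], and the levels are asymptotically efficient if $\lambda=o(\sqrt n)$.

### 3.3. A barrier for separable penalties

Let $P_n:[0,\infty)\to\mathbb R$ be non-random, non-decreasing, and concave on $[1/2,\infty)$. Consider
$$Q(\theta)=\frac12\sum_i(X_i-\theta_i)^2+\sum_tP_n(|\theta_{t+1}-\theta_t|).$$
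This includes the LASSO, SCAD, bridge and $\ell_0$ penalties with any tuning sequences. It also includes the two modified penalties of [12].

**Theorem 3.4.** *Let the errors be independent $N(0,1)$, and let $n\to\infty$ through multiples of $6$. Consider the signal with levels $0,1,2$ and changes at $n/3$ and $2n/3$. Suppose that, with probability tending to one, $Q$ has a local minimizer with exactly two jumps, each within $\sqrt n$ of the corresponding change. Suppose also that the levels of this minimizer are consistent.*

*Then there is a sequence $a_n$ with $a_n/\sqrt n\to\infty$ such that the following holds for the signal with levels $0,4$ and a change at $n/2$. With probability tending to one, for every integer $s$ with $|s-n/2|\le a_n$, the function $Q$ has a local minimizer whose only jump is at $s$.*

Thus no penalty in this class has the property in Theorem 3.3. The closest earlier result is that of Zhang, Wainwright and Jordan [24], who construct a special regression design on which separable penalties have bad local minima. Here the design is that of the ordinary change-point problem.

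## 4. Algorithm

The iteration of [20] takes the following form. Given $u$, compute $h_t=\sqrt{\lambda g_t}$ and set
$$\theta^+=\arg\min_\theta\Big\{\frac12\sum_i\|X_i-\theta_i\|^2+\sum_th_t\|\theta_{t+1}-\theta_t\|\Big\},\qquad u_t^+=\frac{\|\theta^+_{t+1}-\theta^+_t\|}{h_t}.$$
The $g_t$ are obtained in $O(n)$ operations from the recursions in Appendix A. For $p=1$, the weighted fused LASSO step also takes $O(n)$ operations [7].

**Theorem 4.1.** (i) *From any starting value, the iterates are bounded and all their limit points are stationary. In particular, they converge when the stationary point is unique.*

(ii) *Assume only (C1) and (C2), with $\varepsilon\le\varepsilon_0$, and start from $u=(1,\dots,1)$. Then every limit point satisfies (i)–(iii) of Theorem 3.1. If $\rho_j>C_0\varepsilon$ for all $j$, the iterates converge to a point whose jumps are $\tilde\tau_1,\dots,\tilde\tau_k$.*

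The probability bounds for (C1) and for the margins in the proof of Theorem 3.2 do not use (C3). They therefore apply to part (ii) as well.

## 5. Concluding remarks

Under the stated conditions, integrating out the random effects removes the search space, the multiple local solutions and the $\sqrt n$ location error. The reason is that the threshold $h_t$ depends on the fitted segmentation. It has a V-shaped minimum at each detected change, with slopes close to $\pm\delta_j/2$. These slopes turn the first-order condition into the least squares condition for the location (Lemma B.3).

Several limitations remain. The loss is quadratic, so for non-Gaussian data the benchmark is the least squares oracle rather than the likelihood oracle. For growing $k$, our bound gives uniqueness with high probability only when $k\varepsilon\to0$. We give no bound on the number of iterations. The constants are not optimized and do not prescribe a practical value of $\lambda$.

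## Appendix A: The inverse of $K(u)$

Fix $u\ge0$. Let $\alpha$ and $\beta$ solve
$$f_{t+1}-2f_t+f_{t-1}=u_tf_t,\qquad 1\le t\le n-1,$$
with $\alpha_0=0$, $\alpha_1=1$ and $\beta_0=1$, $\beta_n=0$. Both sequences are non-negative and convex. The first is strictly increasing and the second strictly decreasing. The recursion shows that
$$\alpha_t\beta_{t-1}-\alpha_{t-1}\beta_t=1,\qquad 1\le t\le n.\tag{A.1}$$
Multiplying by $K(u)$ then verifies the classical formula $G_{st}=\alpha_s\beta_t$ for $s\le t$ [2].

For $1\le t\le n-1$, define the increasing sequence $x_t=\frac12\log(\alpha_t/\beta_t)$. Then
$$G_{st}=\sqrt{g_sg_t}\,e^{-|x_s-x_t|}.\tag{A.2}$$
Since $K(u)$ is positive definite, we also have
$$\frac1{g_t}=\min\Big\{\sum_{i=1}^n(f_i-f_{i-1})^2+\sum_{i=1}^{n-1}u_if_i^2:\ f_0=f_n=0,\ f_t=1\Big\}.\tag{A.3}$$

**Proposition A.1.** *The following hold for every $u\ge0$.*

(a) *$|g_t-g_s|\le|t-s|$ for $0\le s,t\le n$.*

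(b) *$|t-s|\le g_s(e^{2|x_t-x_s|}-1)$ for $1\le s,t\le n-1$.*

(c) *$\|\sum_sG_{ts}(Z_{s+1}-Z_s)\|\le M\sqrt{2g_t}$.*

(d) *If $t-s\ge2$ and $u_i=0$ for $s<i<t$, then*
$$|g_{t-1}-g_t-1|\le\frac{2g_{t-1}}{t-s-1},\qquad |g_{s+1}-g_s-1|\le\frac{2g_{s+1}}{t-s-1}.$$

(e) *For $2\le t\le n-2$,*
$$0\le u_th_t-(h_{t+1}-2h_t+h_{t-1})\le\frac{\sqrt\lambda}{8g_t}\big(g_{t-1}^{-1/2}+g_{t+1}^{-1/2}\big).$$

**Proof.** (a), (d). By (A.1),
$$1+g_t-g_{t-1}=(\alpha_t-\alpha_{t-1})(\beta_{t-1}+\beta_t),\qquad 1-g_t+g_{t-1}=(\beta_{t-1}-\beta_t)(\alpha_{t-1}+\alpha_t).$$
Both products are non-negative, which gives (a). In (d), $\alpha$ is affine and non-negative on $[s,t]$, so its slope is at most $\alpha_{t-1}/(t-s-1)$. The first identity gives the first bound, and the second bound is symmetric.

(b). For $s<t$, (A.1) gives
$$\frac{\alpha_t}{\beta_t}-\frac{\alpha_s}{\beta_s}=\sum_{s<i\le t}\frac1{\beta_i\beta_{i-1}}\ge\frac{t-s}{\beta_s^2}.$$
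Multiply by $\beta_s^2$. The case $t<s$ is symmetric.

(c). Summation by parts writes the vector as
$$-\beta_t\sum_{i\le t}(\alpha_i-\alpha_{i-1})Z_i+\alpha_t\sum_{i>t}(\beta_{i-1}-\beta_i)Z_i.$$
By convexity, $\alpha_i-\alpha_{i-1}=\sum_{0\le s<i}c_s$ with $c_s\ge0$. By the Cauchy–Schwarz inequality, the first sum has norm at most
$$M\sum_{s<t}c_s\sqrt{t-s}\le M\sqrt{(\alpha_t-\alpha_{t-1})\alpha_t}.$$
Treating the second sum in the same way gives the total bound
$$M\sqrt{g_t}\Big\{\sqrt{\beta_t(\alpha_t-\alpha_{t-1})}+\sqrt{\alpha_t(\beta_t-\beta_{t+1})}\Big\}.$$
The two radicands add up to $1-u_tg_t\le1$.

(e). Put $q_t=\sqrt{g_t}$ and $b_t=x_t-x_{t-1}$. Substitute $\alpha=qe^x$ and $\beta=qe^{-x}$ into the recursion, divide by $e^{\pm x_t}$ and average. This gives
$$u_tq_t-(q_{t+1}-2q_t+q_{t-1})=q_{t+1}(\cosh b_{t+1}-1)+q_{t-1}(\cosh b_t-1).$$
By (A.1), $2q_tq_{t-1}\sinh b_t=1$. Now use $0\le\cosh b-1\le\frac12\sinh^2b$. □

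Part (e) is a discrete form of the Ermakov–Pinney equation [13].

## Appendix B: Proofs of the main theorems

### B.1. Conventions

The letter $C$ and the constants in $O(\cdot)$ are absolute. For vectors, $O(\cdot)$ refers to the norm. The constant $\varepsilon_0$ is taken small enough for the finitely many requirements below. When $j$ is fixed, we drop it from $\tau_j,\tilde\tau_j,\delta_j,d_j,\Delta_j,S_j$ and $\gamma_j$.

Put $\gamma_j=g_{\tau_j}$, so that $\gamma_0=\gamma_{k+1}=0$. Call $u$ *resolving* if $\gamma_j\le\Delta_j$ for $1\le j\le k$. Put $v_t=R_t/h_t$ for $1\le t\le n-1$. At a stationary point $\|v_t\|\le1$, with equality on $J$.

Let $y_j=x_{\tau_j}$ for $1\le j\le k$, and define
$$\zeta(x)=\sum_{j=1}^k\delta_j\sqrt{\gamma_j/\lambda}\;e^{-|x-y_j|}\,d_j.$$
By (A.2), the signal contributes $h_t\zeta(x_t)$ to $R_t$. So Proposition A.1(c) and (C1) give
$$\|v_t-\zeta(x_t)\|\le\sqrt{2\varepsilon}.\tag{B.1}$$
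Let $\ell_j=y_j-y_{j-1}$ for $2\le j\le k$, and let $\ell_1=\ell_{k+1}=\infty$. Since $\zeta''=\zeta$ away from the $y_j$,
$$\zeta(x)=\frac{\zeta(y_{j-1})\sinh(y_j-x)+\zeta(y_j)\sinh(x-y_{j-1})}{\sinh\ell_j},\qquad y_{j-1}\le x\le y_j.\tag{B.2}$$
On the two unbounded pieces, $\zeta(x)$ equals $\zeta(y_1)e^{x-y_1}$ and $\zeta(y_k)e^{y_k-x}$.

Finally, the definition of $M$ gives
$$\big\|S(t)-S(\tau)+\tfrac12\delta|t-\tau|\,d\big\|\le M\sqrt{|t-\tau|}.\tag{B.3}$$
In particular, $|\tilde\tau-\tau|\le4M^2/\delta^2$.

### B.2. Proofs

**Proof of Theorem 3.1.** If $k=0$, then (B.1) gives $\|v_t\|<1$ for all $t$. So $u=0$ is the only stationary point, and $\hat\theta$ is the sample mean.

Let $k\ge1$. By Lemma B.1, every stationary point is resolving. This is the only use of (C3). We prove (i)–(iii) for any resolving stationary point, and then uniqueness among such points. Let $J_j$, $H_j$ and $\omega_j$ be as in Lemma B.2.

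*Part (i).* Suppose that $J_j\ne\{\tau\}$, and let $w=\max_{t\in J_j}|t-\tau|$. By Lemma B.2(a), Lemma B.3 applies with $\psi=O(\varepsilon^{1/4})$. Take $s=\tau$ there and use (B.3). For $t\in J_j$, this gives
$$\tfrac12\delta|t-\tau|\langle v_t,d\rangle-M\sqrt{|t-\tau|}\le C\varepsilon^{1/4}\delta|t-\tau|.$$
Since $v_t=d+O(\varepsilon^{1/4})$, we get $\delta|t-\tau|/4\le M\sqrt{|t-\tau|}$. Thus in every case $|t-\tau|\le w_j$ on $J_j$, where
$$w_j=\lfloor16M^2/\delta^2\rfloor\le512\varepsilon\gamma.\tag{B.4}$$
The last inequality uses (C1) and Lemma B.2(d).

For $s\in J_j$ we have $\gamma/2\le g_s\le2\gamma$. A later jump $t\in J_j$ has $t-s\le2w_j\le\gamma/2$. A later jump in another set has $t-s\ge\Delta/2>2\gamma$. This proves (i).

*Part (ii).* By (2.3),
$$n_j(\hat\mu_j-\bar X_j)=R_{\tau_j}-R_{\tau_{j-1}}-\sum_{\tau_{j-1}<i\le\tau_j}(\hat\theta_i-\hat\mu_j).$$
Lemma B.1 gives $\|R_{\tau_j}\|\le16\lambda/\delta_j$. Near $\tau_j$, the sum has at most $w_j$ non-zero terms, each of norm at most $H_j\le2\delta_j$. They contribute at most $32M^2/\delta_j$. The same bounds hold at $\tau_{j-1}$, and all other terms vanish.

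*Part (iii).* If $w_j=0$, then $J_j=\{\tau\}=\{\tilde\tau\}$. Let $w_j\ge1$. For $\tau-w_j<i\le\tau+w_j$, Lemma B.2 gives $\|\hat\theta_i-\theta_i^0\|\le C\delta$. Hence, for $s,t\in J_j$,
$$\|R_s-R_t\|\le C\delta w_j+M\sqrt{2w_j}\le C\varepsilon\lambda/\delta,\qquad \|R_t\|\ge\sqrt{\lambda\gamma/2}\ge\lambda/(8\delta).$$
Since $v_t=R_t/\|R_t\|$ on $J_j$, it follows that $\omega_j=O(\varepsilon)$. By Lemma B.2(c), $v_t=d+O(\varepsilon)$ on $J_j$.

Apply Lemma B.3 again, now with $w=w_j$ and $s=\tilde\tau$. By (B.4), $\psi=O(\varepsilon)$. Therefore every $t\in J_j$ satisfies
$$\langle d,S(\tilde\tau)-S(t)\rangle\le C_0\varepsilon\big\{\delta|t-\tilde\tau|+\|S(\tilde\tau)-S(t)\|\big\}.$$
If $\rho_j>C_0\varepsilon$, this forces $t=\tilde\tau$.

*Uniqueness.* Suppose that all margins exceed $C_0\varepsilon$. Then every resolving stationary point has support $T=\{\tilde\tau_1,\dots,\tilde\tau_k\}$. For vectors $u$ supported on $T$, write $u_{\tilde\tau_j}=s_j\delta_j^2/\lambda$.

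Take a resolving stationary point and let $t=\tilde\tau_j$. Lemma B.2(c) gives $u_th_t=\delta\{1+O(\varepsilon)\}$. Formula (A.3), with the test function $f_i=(1-2|i-t|/\Delta)_+$, gives $u_t\le1/g_t\le u_t+4/\Delta$. So $u_tg_t=1+O(\varepsilon)$. Since $\lambda u_t=(u_th_t)^2/(u_tg_t)$, we obtain $s_j=1+O(\varepsilon)$. It is therefore enough to show that $F$ is strictly convex in $s$ on $[1/2,3/2]^k$.

Eliminate the coordinates outside $T$ by a Schur complement. This replaces $K(u)$ by $B+\operatorname{diag}(u_{\tilde\tau_j})$. Here $B$ is the matrix of the form
$$\sum_{j=1}^{k+1}\frac{(f_j-f_{j-1})^2}{\tilde\tau_j-\tilde\tau_{j-1}},\qquad f_0=f_{k+1}=0,\quad\tilde\tau_0=0,\quad\tilde\tau_{k+1}=n.$$
It also replaces $z$ by the differences $\bar z_j$ of the sample means of consecutive segments cut out by $T$.

By (C1), (C2) and $|\tilde\tau_j-\tau_j|\le4M^2/\delta_j^2$, the $j$th of these segments has length at least $n_j/2$. Its mean is $\mu_j+O(\sqrt{\varepsilon\lambda/n_j})$. Hence $a_j=\bar z_j/\delta_j$ equals $d_j+O(\varepsilon)$. Also, the tridiagonal matrix $\tilde B_{ij}=\lambda B_{ij}/(\delta_i\delta_j)$ has entries $O(\varepsilon)$.

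With $\Gamma=\{\tilde B+\operatorname{diag}(s)\}^{-1}$, we have
$$F/\lambda=\text{const}+\sum_{i,j}\Gamma_{ij}\langle a_i,a_j\rangle-\log\det\Gamma.$$
The Hessian in $s$ has entries $2\Gamma_{ij}\langle(\Gamma a)_i,(\Gamma a)_j\rangle-\Gamma_{ij}^2$. On the box, $\Gamma=\operatorname{diag}(1/s_j)+O(\varepsilon)$ in the maximum row-sum norm. So the Hessian equals $\operatorname{diag}\{(2-s_j)/s_j^3\}+O(\varepsilon)$ in that norm, and it is positive definite. □

**Proof of Theorem 3.2.** Rescale so that $\sigma=1$. A union bound over the intervals gives $P(M^2>6\log n)\le1/n$. This yields (C1), and hence part (i).

For part (ii), it suffices to show that $P(\rho_j\le C_0\varepsilon)\le C\varepsilon$. Extend $W(t)=d\{S(\tau+t)-S(\tau)\}$ to the two-sided walk of Lemma B.4. In either direction, $e^{\delta W/2}$ is a supermartingale with mean $e^{-\delta^2|t|/8}$. So the maximizer of $W$ lies outside $[-\Delta,\Delta]$ with probability at most $2e^{-\delta^2\Delta/8}$. This is at most $C\varepsilon$, because $\delta^2\Delta\ge\lambda/\varepsilon\ge1/\varepsilon$.

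Otherwise the maximizer is $t^*=\tilde\tau-\tau$. In that case $\rho_j\le C_0\varepsilon$ implies
$$W(t^*)-W(t)\le2C_0\varepsilon\delta|t-t^*|$$
for some $t\ne t^*$. Lemma B.4 bounds the probability of this event by $C\varepsilon$. □

**Proof of Theorem 3.3.** In the sub-Gaussian case, a union bound gives $M^2=O_p(\log n)$. In the moment case, cover the intervals of length between $m$ and $2m$ by $O(n/m)$ blocks of length at most $3m$. Apply the Doob and Marcinkiewicz–Zygmund inequalities to each block. The probability that one of these normalized sums exceeds $x$ is then at most a constant times $(n/m)x^{-r}$. Summing over dyadic $m$ gives $M=O_p(n^{1/r})$.

In both cases there is a sequence $\varepsilon_n\to0$ for which (C1)–(C3) hold with probability tending to one.

Extend $S(\tau+t)-S(\tau)$ to a two-sided walk whose law does not depend on $n$. Divided by $|t|$, it tends almost surely to $-\delta d/2$. Its projection on $d$ therefore attains a maximum, and the maximizer is unique because there are no atoms. For this walk, each ratio in the definition of the margin is positive, and the ratios tend to $1/3$ as $|t|\to\infty$. So their infimum is almost surely positive.

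It follows that $\tilde\tau_j-\tau_j=O_p(1)$ and $1/\rho_j=O_p(1)$. Theorem 3.1 now gives all claims except the last.

For independent $N(0,\sigma^2)$ errors and known $k$, the maximum likelihood change points $\check\tau_j$ satisfy $\check\tau_j-\tau_j=O_p(1)$ [23]. The fitted levels are therefore consistent. Moving $\check\tau_j$ to $\tilde\tau_j$ with these levels fixed cannot reduce the residual sum of squares. Hence
$$d\{S(\tilde\tau_j)-S(\check\tau_j)\}\le o_p(1)\,|\tilde\tau_j-\check\tau_j|.$$
Since $1/\rho_j=O_p(1)$, the two locations coincide with probability tending to one. □

**Proof of Theorem 3.4.** Let $l_n$ be the right derivative of $P_n$ at $2$, and let
$$L_n=\liminf_{c\downarrow0}\{P_n(c)-P_n(0)\}/c\in[0,\infty].$$
In this proof, write $R_t(\theta)=\sum_{i\le t}(\theta_i-X_i)$. Subtracting $c$ from $\theta_1,\dots,\theta_t$ adds $c$ to the $t$th difference. It changes the quadratic part of $Q$ by $-cR_t+tc^2/2$.

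*The staircase.* Let the assumed local minimizer have jumps $t_1<t_2$ and middle level $\hat\mu$. With probability tending to one, both jump sizes lie in $(1/2,2)$. Take $c\downarrow0$ at $t=n/2$, and $c\uparrow0$ at the two jumps. By concavity,
$$R_{n/2}\le L_n,\qquad R_{t_1}\ge l_n,\qquad R_{t_2}\ge l_n.$$
Consistency gives $R_{t_1}=o_p(n)$, so $l_n=o(n)$. Furthermore,
$$2(L_n-l_n)\ge\sum_{t_1<i\le n/2}(\hat\mu-X_i)-\sum_{n/2<i\le t_2}(\hat\mu-X_i).$$
Replace $t_1,t_2$ by $n/3,2n/3$. By the law of large numbers, this changes the right side by at most $C\sqrt n$ with probability tending to one. After the replacement $\hat\mu$ cancels, leaving a $N(0,n/3)$ variable. The left side is non-random, so $(L_n-l_n)/\sqrt n\to\infty$. Choose $a_n$ with
$$\sqrt n\ll a_n\ll\min(n,L_n-l_n).$$

*The single step.* Let $|s-n/2|\le a_n$ and $N=s(n-s)/n$. Let $\bar\xi$ be the sample mean after $s$ minus the sample mean up to $s$. Then $\bar\xi=4+o_p(1)$, uniformly in $s$.

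Minimize $Q$ over vectors whose only jump is at $s$ and has size $\xi\ge2$. This amounts to minimizing $N(\xi-\bar\xi)^2/2+P_n(\xi)$. On $[2,\infty)$, the function $P_n$ is non-decreasing and $l_n$-Lipschitz. So a minimizer $\theta^*$ exists, and its jump $\xi^*$ satisfies
$$0\le R_s(\theta^*)=N(\bar\xi-\xi^*)\le l_n,\qquad R_n(\theta^*)=0.$$
In particular, $\xi^*=4+o_p(1)$.

On each of the two segments, $R_t(\theta^*)$ differs from its linear interpolant by a centered cumulative sum of the data. That sum is at most $8a_n+4\max_t|\sum_{i\le t}Z_i|$ in absolute value. Hence, with probability tending to one, $\xi^*>3$ and $\max_t|R_t(\theta^*)|<L_n$ for all such $s$.

Let $\theta$ be close to $\theta^*$, with differences $\xi_t$. Put $\theta'_i=\theta_i+\sum_{t\ne s,\,t\ge i}\xi_t$. Then $\theta'$ is close to $\theta^*$ and jumps only at $s$. Convexity of the quadratic part gives
$$Q(\theta)\ge Q(\theta')+\sum_{t\ne s}\big\{P_n(|\xi_t|)-P_n(0)-\xi_tR_t(\theta')\big\}\ge Q(\theta')\ge Q(\theta^*).$$
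So $\theta^*$ is a local minimizer. □

**Proof of Theorem 4.1.** (i) The function $\log\det K$ is concave. Replacing it by its tangent at $u$ gives a majorant of $F$ with the same value and gradient at $u$. By (2.2), $u^+$ minimizes this majorant. So $F(u^+)\le F(u)$, and equality implies that $u$ is stationary.

The map $u\mapsto u^+$ is continuous, and the sublevel sets of $F$ are compact. Hence the iterates are bounded, and each limit point satisfies $F(u^+)=F(u)$.

(ii) By (A.3), the starting value has $g_t\le1$, so it is resolving. We show that $u^+$ is resolving whenever $u$ is. Fix $j$ and let $m=\lceil\Delta/2\rceil$. For $|t-\tau|\le m$, Proposition A.1(a) and (C2) give
$$h_t\le\sqrt{2\lambda\Delta}\le\sqrt{2\varepsilon}\,\delta\Delta.$$
The optimality conditions for $\theta^+$ give $\|\sum_{i\le t}(\theta_i^+-X_i)\|\le h_t$ for $0\le t\le n$. So the averages of $\theta^+$ over $(\tau-m,\tau]$ and $(\tau,\tau+m]$ are within $O(\sqrt\varepsilon\,\delta)$ of $\mu_j$ and $\mu_{j+1}$. Consequently,
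$$\sum_{|t-\tau|<m}\|\theta^+_{t+1}-\theta_t^+\|\ge\frac\delta2,\qquad \sum_{|t-\tau|<m}u_t^+\ge\frac2\Delta.$$
Let $f_\tau=1$, and let $t$ minimize $|f_t|$ over $|t-\tau|<m$. Then $|t-\tau|\le\Delta/2$. So the form in (A.3), evaluated at $u^+$, is at least
$$\frac2\Delta\{(1-f_t)^2+f_t^2\}\ge\frac1\Delta.$$
Thus $u^+$ is resolving. By continuity, every limit point is a resolving stationary point, and the proof of Theorem 3.1 applies. □

### B.3. Technical lemmas

In Lemmas B.1–B.3, we assume (C1), (C2) and $k\ge1$, and $u$ is stationary.

**Lemma B.1.** *If (C3) holds, then $u$ is resolving. If $u$ is resolving, then*
$$\gamma_j\le256\lambda/\delta_j^2\le256\varepsilon\Delta_j,\qquad e^{-2\ell_j}\le256\varepsilon,$$
*and $\zeta$ is $16$-Lipschitz.*

**Proof.** By (B.1), $\|\zeta(y_j)\|\le2$. By (B.2), $\|\zeta'\|\le2\coth(\ell/2)$ on a piece of length $\ell\le\infty$. For the two pieces adjacent to $y_j$, Proposition A.1(b) gives $e^{2\ell}-1\ge\Delta_j/\gamma_j$. Hence
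$$\coth(\ell/2)\le4\{1+(e^{2\ell}-1)^{-1}\}\le4(1+\gamma_j/\Delta_j).$$
The jump of $\zeta'$ at $y_j$ has norm $2\delta_j\sqrt{\gamma_j/\lambda}$. Therefore
$$\delta_j\sqrt{\gamma_j/\lambda}\le8(1+\gamma_j/\Delta_j).\tag{B.5}$$
For resolving $u$, the stated bounds follow from these inequalities and (C2).

Now assume (C3) and argue by induction along the list. Let $a$ be the point that defines $A_j$. Either $g_a=0$, or $a=\tau_i$ is an earlier point and $g_a\le\Delta_i\le A_j$. Proposition A.1(a) then gives $\gamma_j\le2A_j$. If $\gamma_j>\Delta_j$, then (B.5) gives
$$\delta_j^2\Delta_j^2\le256\lambda\gamma_j\le512\lambda A_j.$$
This contradicts (C3). □

**Lemma B.2.** *Let $u$ be resolving. Then $J$ is a union of disjoint non-empty sets $J_1,\dots,J_k$. Put $H_j=\sum_{t\in J_j}u_th_t$ and $\omega_j=\max_{s,t\in J_j}\|v_s-v_t\|$. Then:*

(a) *$|t-\tau_j|\le C\varepsilon^{1/4}\gamma_j$ on $J_j$, and $\omega_j\le C\varepsilon^{1/4}$.*

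(b) *$\|\hat\mu_j-\mu_j\|\le C\varepsilon\min(\delta_{j-1},\delta_j)$ for $1\le j\le k+1$.*

(c) *$H_j=\delta_j\{1+O(\varepsilon+\omega_j)\}$, and $v_t=d_j+O(\varepsilon+\omega_j)$ on $J_j$.*

(d) *$\gamma_j\ge\lambda/(32\delta_j^2)$.*

**Proof.** (a) Assign $t\in J$ to a set $J_j$ for which $r=|x_t-y_j|$ is smallest. On a bounded piece of length $\ell\ge2r$, the two coefficients in (B.2) are at most $e^{-r}$ and $e^{-\ell/2}$. So (B.1) and Lemma B.1 give
$$1-\sqrt{2\varepsilon}\le\|\zeta(x_t)\|\le(1+\sqrt{2\varepsilon})(e^{-r}+4\varepsilon^{1/4}).$$
This also holds on the unbounded pieces. Thus $r=O(\varepsilon^{1/4})$, and Proposition A.1(b) gives the first claim. The Lipschitz bound and (B.1) give $v_t=\zeta(y_j)+O(\varepsilon^{1/4})$, which proves the second.

(b) Put $s=\tau_{j-1}+\lfloor\gamma_{j-1}\rfloor$ and $t=\tau_j-\lfloor\gamma_j\rfloor$. Then $t-s\ge n_j/2$. By (a), $\hat\theta$ has a constant value $\hat\mu_j$ on $(s,t]$. By (2.3),
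$$(t-s)(\hat\mu_j-\mu_j)=R_t-R_s+\sum_{s<i\le t}Z_i.$$
Both $g_s$ and $g_t$ are at most $512\varepsilon n_j$. So each term on the right is $O(\sqrt{\varepsilon\lambda n_j})$. Hence $\hat\mu_j-\mu_j=O(\sqrt{\varepsilon\lambda/n_j})$, and (C2) gives (b).

(c) By (2.3) and (b),
$$\sum_{t\in J_j}u_th_tv_t=\hat\mu_{j+1}-\hat\mu_j=\delta d+O(\varepsilon\delta).$$
Thus $J_j$ is non-empty. For each $t\in J_j$, we have $H_jv_t=\delta d+O(\varepsilon\delta+\omega_jH_j)$. Both $v_t$ and $d$ are unit vectors, so (c) follows.

(d) Use $f_i=(1-2|i-\tau|/\Delta)_+$ in (A.3). This function vanishes on the other sets of jumps. Since $g_t\ge\gamma/2$ on $J_j$ and $H_j\le2\delta$,
$$\frac1\gamma\le\frac4\Delta+\sum_{t\in J_j}u_t\le\frac1{2\gamma}+\frac{2\delta}{\sqrt{\lambda\gamma/2}}.$$
Rearranging gives (d). □

**Lemma B.3.** *Let $u$ be resolving and fix $j$. Let $w$ be an integer with $1\le w\le\gamma/4$ and $J_j\subset[\tau-w,\tau+w]$. Put $\psi=\varepsilon+\omega_j+w/\gamma$. Then, for $t\in J_j$ and $|s-\tau|\le w$,*
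$$\langle v_t,S(s)-S(t)\rangle\le C\psi\delta|s-t|.$$

**Proof.** Put $v=v_t$ and $\kappa=\sqrt{\lambda/\gamma}$. By Lemma B.2(d), $\kappa\le6\delta$. For $|i-\tau|\le w+1$, we have $|g_i-\gamma|\le2w\le\gamma/2$. In particular, these indices lie strictly between $0$ and $n$. Define
$$m_i=\hat\theta_i-(h_i-h_{i-1})v,\qquad \tau-w\le i\le\tau+w+1.$$

We first show that $m_i$ is nearly constant. By (2.3),
$$m_{i+1}-m_i=u_ih_i(v_i-v)+\{u_ih_i-(h_{i+1}-2h_i+h_{i-1})\}v.$$
Proposition A.1(e) therefore gives
$$\sum_{|i-\tau|\le w}\|m_{i+1}-m_i\|\le\omega_jH_j+C\kappa w/\gamma\le C\psi\delta.\tag{B.6}$$

Next we identify the constant. Let $a=\min J_j$ and $b=\max J_j$. The vector $u$ vanishes on at least $\Delta/2$ consecutive indices immediately before $a$, and likewise after $b$. By Proposition A.1(d), both $g_{a-1}-g_a$ and $g_{b+1}-g_b$ equal $1+O(\varepsilon)$. Hence
$$h_{a-1}-h_a=\kappa/2+O(\psi\delta),\qquad h_{b+1}-h_b=\kappa/2+O(\psi\delta).$$
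Now $\hat\theta_a=\hat\mu_j$ and $\hat\theta_{b+1}=\hat\mu_{j+1}$. The two terms in $\kappa$ cancel in $m_a+m_{b+1}$, so Lemma B.2(b) gives
$$m_a+m_{b+1}=\mu_j+\mu_{j+1}+O(\psi\delta).$$
With (B.6), this yields $m_i=(\mu_j+\mu_{j+1})/2+O(\psi\delta)$ throughout.

Finally, put $\Phi_i=\langle v,R_i\rangle-h_i$. Stationarity gives $\Phi_s\le0=\Phi_t$. Moreover,
$$\Phi_i-\Phi_{i-1}=\langle v,m_i-X_i\rangle=\langle v,S(i)-S(i-1)\rangle+O(\psi\delta).$$
Summing between $t$ and $s$ proves the lemma. □

The last lemma uses two facts due to Spitzer [16]; see also [1, Chapter XII]. Let $V$ be a random walk with independent, identically distributed increments that have a density. First, given $V_m$, the walk stays on or below its chord over $[0,m]$ with probability $1/m$. Second,
$$P(V_m\le0\text{ for all }m)=\exp\Big\{-\sum_{m\ge1}P(V_m>0)/m\Big\}.$$

**Lemma B.4.** *Let $\delta>0$ and $W(0)=0$. Let the increments $W(i)-W(i-1)$ be independent, with law $N(\delta/2,1)$ for $i\le0$ and $N(-\delta/2,1)$ for $i\ge1$. Let $t^*$ maximize $W$ on $\mathbb Z$. Then, for $0<r\le1/20$,*
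$$P\{W(t^*)-W(t)\le r\delta|t-t^*|\text{ for some }t\ne t^*\}\le Cr.$$

**Proof.** We begin with a bound for a Gaussian walk $V$ with unit variance and drift at least $-\delta$. Such a walk has $P(V_m>0)\ge(1-\delta\sqrt m)/2$. For $\delta\le1$, the terms with $m\le\delta^{-2}$ in Spitzer's sum add up to at least $\log(1/\delta)-1$. So $V$ stays non-positive with probability at most $3\delta$. For $\delta>1$, this bound is trivial.

For $a\in\mathbb Z$ and $m\ge1$, consider the line through $(a,W(a))$ and $(a+m,W(a+m))$. Let $B_{a,m}$ be the event that its slope lies in $I=[-r\delta,r\delta]$ and that it dominates $W$ on $[a,a+m]$. Let $E_{a,m}\subset B_{a,m}$ be the event that it also dominates $W$ on all of $\mathbb Z$.

Suppose that the event in the lemma occurs with $t>t^*$. The largest slope from $t^*$ to a later point then lies in $[-r\delta,0]$. It is attained, because these slopes tend to $-\delta/2$. The corresponding line dominates $W$. The case $t<t^*$ is symmetric. So it suffices to bound $\sum_{a,m}P(E_{a,m})$.

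The Gaussian density gives
$$\pi_m=P\{W(m)/m\in I\}\le r\delta\sqrt m\,e^{-\delta^2m/10}.$$

*Blocks on one side of zero.* For $a\ge0$, the law of the increments in $(a,a+m]$ does not depend on $a$, and $P(B_{a,m})=\pi_m/m$. Delete these increments. The remaining walk $W'$ is independent of them and has the law of $W$. Given a block with slope $c$, the event $E_{a,m}$ requires that $a$ maximize $W'(t)-ct$. For each $c\in I$, these probabilities sum over $a$ to at most one. Hence $\sum_{a\ge0}P(E_{a,m})\le\pi_m/m$. By symmetry, the same bound holds for the sum over $a\le-m$.

*Blocks that straddle zero.* Let $-m<a<0$. Relative to $m$ independent $N(-\delta/2,1)$ increments, the block has density $\exp[\delta\{W(0)-W(a)\}]$. On $B_{a,m}$, this is at most $e^{r\delta^2m}$. Thus
$$P(B_{a,m})\le e^{\delta^2m/20}\pi_m/m.$$
Given the block, $E_{a,m}$ requires two independent walks with drift at least $-\delta$ to stay non-positive. This has probability at most $9\delta^2$. There are fewer than $m$ such values of $a$.

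Adding the two cases gives
$$\sum_{a,m}P(E_{a,m})\le\sum_{m\ge1}\pi_m\Big(\frac2m+9\delta^2e^{\delta^2m/20}\Big)\le Cr\delta\sum_{m\ge1}m^{-1/2}e^{-\delta^2m/40}\le Cr.\qquad\square$$
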